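\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of Global Convergence for Temperature Annealing in InfoNCE, with Two Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaudhry (2026) states that Langevin dynamics for the InfoNCE loss converges in probability to the global minimizers of a limiting potential when the inverse temperature is $\beta(t)=c\ln(t+K)$ with $c\le c^*$, the reciprocal of the largest energy barrier. As printed, this statement is false. The drift carries one factor of $\beta$ too many, and once that is repaired the endpoint $c=c^*$ still fails. We give a counterexample for each defect and a one-page proof of the corrected theorem, for every $c<c^*$ and with no added hypothesis on the landscape. The proof uses the forward equation and the Poincar\'e inequality on a ball. It needs no spectral gap, large deviations, or estimate of a partition function.
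\end{abstract}

\section{Introduction}

The InfoNCE loss \cite{oord,chen} rewards an embedding for being more similar to its designated partner than to the other embeddings. For a configuration $Z=(z_1,\dots,z_N)$, similarities $s_{ik}=\mathrm{sim}(z_i,z_k)$, and a nonempty set $\mathcal P$ of pairs $(i,j)$ with $i\ne j$, it is
\begin{equation}
\Loss(Z,\beta)=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\Big[-\beta s_{ij}+\ln\sum_{k\ne i}e^{\beta s_{ik}}\Big].
\end{equation}
The inverse temperature $\beta$ is sometimes varied during training \cite{kukleva}, which invites a comparison with simulated annealing.

For annealing on a finite space, Hajek \cite{hajek} showed that the admissible cooling speed is set by the depth of the deepest nonglobal minimum. Diffusions were treated through large deviations by Chiang, Hwang and Sheu \cite{chs}, and through spectral gaps by Holley, Kusuoka and Stroock \cite{hks}, following \cite{hs}. Later work covers schedules too fast for global mixing \cite{miclo}, time-dependent energies \cite{lowe}, weak confinement \cite{ft}, and singular minima \cite{wz}.

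Chaudhry \cite{source} brought this viewpoint to InfoNCE. The main theorem of that paper asserts convergence to the global minimizers for $\beta(t)=c\ln(t+K)$ and $0<c\le c^*$. Its argument appeals to $\Gamma$-convergence, Freidlin--Wentzell theory, the Eyring--Kramers law and Hajek's theorem.

We cannot prove the printed statement, because it is false for two separate reasons. First, the printed equation has effective inverse temperature $\beta^2$, whereas the argument in \cite{source} treats it as $\beta$. With cosine similarity and four points on a circle, convergence fails for every $c>0$ (Proposition~\ref{prop:printed}). Second, with the scaling corrected, convergence can fail at $c=c^*$ (Proposition~\ref{prop:critical}). Our main result, Theorem~\ref{thm:main}, is the statement of \cite{source} with only these two points changed. Its complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}, and uses no result of \cite{source} or of the annealing literature.

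\section{Theoretical Framework}

\subsection{The Scaled Loss and the Limiting Potential}

Configurations lie in $\M=\M_0^N$, where $\M_0$ is a compact connected Riemannian manifold without boundary, and $\mathrm{sim}$ is $C^2$. Put $s_i^*=\max_{k\ne i}s_{ik}$ and
\[
F_\beta=\frac{\Loss(\cdot,\beta)}{\beta},\qquad U_0=\frac1{|\mathcal P|}\sum_{(i,j)\in\mathcal P}(s_i^*-s_{ij}).
\]
The function $U_0$ is Lipschitz and nonnegative, and it vanishes when all embeddings coincide. Its set of global minimizers is therefore $U^*=\{U_0=0\}$.

The difference $F_\beta-U_0$ is an average of terms $\beta^{-1}\ln\sum_{k\ne i}e^{-\beta(s_i^*-s_{ik})}$. Each inner sum lies in $[1,N]$ and is nonincreasing in $\beta$. Hence
\begin{equation}\label{eq:F}
U_0\le F_\beta\le U_0+\frac{\ln N}{\beta},\qquad \partial_\beta F_\beta\le0.
\end{equation}
The convergence proof uses nothing more about the form of the loss.

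\subsection{The Langevin Model, Its Effective Temperature, and the Energy Barrier}

For $m\in\{1,2\}$, consider
\begin{equation}\label{eq:sde}
\mathrm dZ_t=-\beta(t)^{m-1}\nabla F_{\beta(t)}(Z_t)\dd t+\sqrt{2/\beta(t)}\dd\mathbf W_t^{\M}.
\end{equation}
At fixed $\beta$ the invariant density is proportional to $e^{-\gamma F_\beta}$, where
\[
\gamma=\beta^m
\]
is the \emph{effective inverse temperature}. The equation printed in \cite{source} has drift $-\nabla\Loss$, so it is the case $m=2$. The argument in \cite[Appendix B.2]{source} uses the density $e^{-\beta F_\beta}$ and escape times $e^{\beta\Delta E}$, which belong to the case $m=1$. We treat both cases together.

The barrier called $\Delta E_{\max}$ in \cite{source} is the largest climb needed to reach $U^*$. We write it as
\begin{equation}\label{eq:barrier}
E_*=\sup_{Z\in\M}\ \inf_{\omega}\ \max_{0\le s\le1}\big[U_0(\omega(s))-U_0(Z)\big],\qquad c^*=\frac1{E_*},
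\end{equation}
where $\omega$ ranges over continuous paths from $Z$ to $U^*$. The standing assumptions are collected in Appendix~\ref{app:assumptions}. Spatial integrals are with respect to Riemannian volume, and $C$ denotes a constant that may change from line to line.

\section{Main Convergence Guarantees}

\subsection{An Inequality at Fixed Temperature}

The landscape enters through one inequality. It says that a function with very small weighted gradient has almost all of its weighted mass at low energy.

\begin{lemma}[Energy Bound]\label{lem:energy}
For every $\delta>0$ there are $C,\gamma_0$ with the following property. If $\gamma\ge\gamma_0$, $F$ is continuous with $U_0\le F\le U_0+\delta$, and $w=e^{-\gamma F}$, then for all $g\in H^1(\M)$,
\[
\int Fg^2w\le6\delta\int g^2w+Ce^{\gamma(E_*+3\delta)}\int|\nabla g|^2w.
\]
\end{lemma}

\subsection{Asymptotic Global Convergence}

Let $\mathcal N(U^*,\epsilon)$ be the open $\epsilon$-neighborhood of $U^*$.

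\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{ass:space} and~\ref{ass:dyn} hold, let $m\in\{1,2\}$, and suppose that
\[
\beta(t)^m=c\ln(t+K),\qquad 0<c<c^*.
\]
Then, for every initial law and every $\epsilon>0$,
\[
\lim_{t\to\infty}\Prob\big(Z_t\in\mathcal N(U^*,\epsilon)\big)=1.
\]
\end{theorem}

Thus one may keep the schedule of \cite{source} and use the drift $-\nabla\Loss/\beta$. Alternatively, one may keep its equation and use $\beta(t)=\sqrt{c\ln(t+K)}$.

The proof follows the quantity $Q=\int p_t^2e^{\gamma F_\beta}$, where $p_t$ is the density of $Z_t$. Cooling increases $Q$ and diffusion decreases it. Lemma~\ref{lem:energy} shows that the net growth is at most $e^{6\delta\gamma}$, for any $\delta>0$. The region $\{U_0\ge\eta\}$ has weight $O(e^{-\eta\gamma})$, so Cauchy--Schwarz finishes the argument.

Neither departure from the printed statement can be dropped.

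\begin{proposition}[Non-Convergence for the Printed Scaling]\label{prop:printed}
Take $\M_0=S^1$, cosine similarity, $N=4$, and $\mathcal P=\{(1,3),(3,1),(2,4),(4,2)\}$. Then $0<E_*<\infty$. If $m=2$ and $\beta(t)=c\ln(t+K)$, then for every $c>0$ and every initial law,
\[
\Prob\big(U_0(Z_t)\ge1\text{ for all sufficiently large }t\big)>0.
\]
\end{proposition}

\begin{proposition}[Non-Convergence at the Critical Rate]\label{prop:critical}
There are a flat torus $\M_0$ and a smooth symmetric similarity for which, with $N=3$ and $\mathcal P=\{(1,2)\}$, one has $c^*=1$ and the following holds. If $m\in\{1,2\}$ and $\beta(t)^m=c^*\ln(t+K)$, then for every initial law,
\[
\Prob\big(U_0(Z_t)\ge3\text{ for all sufficiently large }t\big)>0.
\]
\end{proposition}

Both conclusions rule out convergence in probability, since $U_0<1$ on a neighborhood of $U^*$. For $c\le c^*$, the first example satisfies all six assumptions of \cite{source}.

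\subsection{Finite-Time Convergence Rate}

Replacing the square in $Q$ by a higher power gives a rate.

\begin{corollary}[Polynomial Tail Bound]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\eta>0$ and $0<a<c\eta$. Then $\Prob(U_0(Z_t)\ge\eta)\le C(t+K)^{-a}$ for all sufficiently large $t$.
\end{corollary}

\section{Connection to Earlier Proofs}\label{sec:earlier}

The shortest rigorous route we know to theorems of this kind is that of Holley, Kusuoka and Stroock \cite{hks}; see \cite[Remark 11 and Lemmas 12--13]{ft} for a concise account. It combines a low-temperature spectral gap theorem, a lower bound on the partition function, and a differential inequality that keeps the $L^2$ norm of the relative density bounded. The idea of differentiating an $L^2$ norm comes from \cite{hs,hks}. Leaving the Gibbs weight unnormalized appears in Fournier and Tardif \cite[Lemma 5]{ft}, who use it to bound the mean energy. For a fixed potential, our identity \eqref{eq:identity} is a case of their formula (6), up to a change of time.

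Our simplification is to let the norm grow slowly. The process then never has to be compared with equilibrium, and the spectral gap theorem and the partition function both drop out. Each point only has to be joined to \emph{some} minimizer. This is also why the proof covers every $c<c^*$. The spectral gap is governed by
\[
E_{\rm mix}=\sup_{Z,Z'}\ \inf_{\omega:Z\to Z'}\big[\max_sU_0(\omega(s))-U_0(Z)-U_0(Z')\big]\ \ge\ E_*,
\]
which also counts barriers between global minimizers, and that route requires $c<1/E_{\rm mix}$.

Path arguments for Poincar\'e inequalities are classical. The closest relative of Lemma~\ref{lem:energy} that we know is the within-well inequality of Wang and Zhu \cite[Section 2.3]{wz}, which also comes from chains of balls and a finite cover. They use paths that never rise above their starting level, and they obtain tail bounds by comparison with a diffusion at frozen temperature. Lemma~\ref{lem:energy} allows traps of any depth and is inserted directly into the derivative of $Q$.

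We claim no novelty for the threshold or the tail exponent when the potential is smooth and fixed; see \cite{hajek,miclo,marquez,wz}. The mechanism behind Proposition~\ref{prop:critical} is also known. Polynomial prefactors can stop crossings at critical cooling, as shown for two global wells in \cite[Theorem 2.6 and Corollary 2.7]{wz}. We realize this mechanism at a nonglobal well of an InfoNCE loss and prove the trapping directly.

\section{Conclusion and Future Work}

Annealed InfoNCE dynamics converges to the global minimizers when its effective inverse temperature is $c\ln(t+K)$ with $c<c^*$, and one weighted inequality suffices to prove it. Under the general assumptions of \cite{source}, the condition on $c$ must be strict. Our endpoint example uses a similarity built for the purpose, so it leaves open what happens at $c=c^*$ for cosine similarity on spheres.

\appendix

\section{Assumptions and Standard Facts}\label{app:assumptions}

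\subsection{List of Assumptions}

\begin{assumption}[Manifold and Similarity]\label{ass:space}
$\M_0$ is a compact connected Riemannian manifold without boundary, $\M=\M_0^N$ has the product metric, and $\mathrm{sim}\in C^2(\M_0\times\M_0)$.
\end{assumption}

\begin{assumption}[Dynamics]\label{ass:dyn}
$Z_t$ solves \eqref{eq:sde}, starting from an arbitrary law at a time $t_0$ with $t_0+K>1$, so that $\beta>0$.
\end{assumption}

The properties of $U_0$ assumed in \cite{source} follow from Assumption~\ref{ass:space}, as does $E_*\le\max U_0<\infty$. That paper also assumes $E_*>0$. We allow $E_*=0$, with $c^*=\infty$.

\subsection{Standard Facts}\label{app:facts}

\paragraph{The Poincar\'e inequality on a ball.}
On a Euclidean ball $B$, one has $\iint_{B\times B}|g(x)-g(y)|^2\le C\int_B|\nabla g|^2$ for $g\in H^1(B)$ \cite[\S5.8.1]{evans}. Through a chart, the same holds on any sufficiently small geodesic ball. Let $O\subset B$ be open and nonempty. Integrating $g(x)^2\le2|g(x)-g(y)|^2+2g(y)^2$ over $B\times O$ gives
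\begin{equation}\label{eq:ball}
\int_Bg^2\le C_{B,O}\Big(\int_B|\nabla g|^2+\int_Og^2\Big).
\end{equation}

\paragraph{The forward equation.}
We use the following qualitative facts from linear parabolic theory \cite{aronson,bkrs}. Consider a diffusion on $\M$ with jointly $C^1$ drift $b(t,Z)$ and noise $\sqrt{2/\beta(t)}$, where $\beta$ is smooth and positive. After the initial time it has a jointly continuous, strictly positive density $p$. Locally in time, $p\in L^2_tH^1$ and $\partial_tp\in L^2_tH^{-1}$, and
\[
\partial_tp=\dv(\beta^{-1}\nabla p-bp).
\]
If the diffusion starts from a bounded density and is killed on leaving a Lipschitz domain $D$, its subprobability density solves the same equation in $L^2_tH^1_0(D)\cap C_tL^2(D)$, up to the initial time. This last fact is needed only in Appendix~\ref{app:critical}.

By the chain rule for weak solutions (see \cite[\S5.9.2]{evans} for the quadratic case), the integrals differentiated below are locally absolutely continuous. The resulting identities hold for almost every $t$.

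\section{Proofs of Main Convergence Results}

\subsection{Proof of Lemma (Energy Bound)}\label{app:lemma}

\begin{proof}
Let $A=\{U_0\ge4\delta\}$. Fix $Z\in A$ and put $u=U_0(Z)$. By \eqref{eq:barrier}, some path joins $Z$ to $U^*$ inside the open set $\Omega=\{U_0<u+E_*+\delta\}$. Along it choose small balls $B_0,\dots,B_n\subset\Omega$, each meeting the next, with
\[
Z\in B_0\subset\{U_0>u-\delta\},\qquad B_n\subset\{U_0<\delta\}.
\]
Applying \eqref{eq:ball} successively with $B=B_j$ and $O=B_j\cap B_{j+1}$ gives
\[
\int_{B_0}g^2\le C_Z\Big(\int_\Omega|\nabla g|^2+\int_{B_n}g^2\Big),
\]
where $C_Z$ depends only on the balls. Now insert the weight. We have $w\le e^{-\gamma(u-\delta)}$ on $B_0$, $w\ge e^{-\gamma(u+E_*+2\delta)}$ on $\Omega$, and $w\ge e^{-2\gamma\delta}$ on $B_n$. Since $u\ge4\delta$,
\[
\int_{B_0}g^2w\le C_Z\Big(e^{\gamma(E_*+3\delta)}\int|\nabla g|^2w+e^{-\gamma\delta}\int g^2w\Big).
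\]
Finitely many of the balls $B_0$ cover the compact set $A$. On $A$ we have $F\le\max U_0+\delta$, and off $A$ we have $F\le5\delta$. Therefore
\[
\int Fg^2w\le(5\delta+Ce^{-\gamma\delta})\int g^2w+Ce^{\gamma(E_*+3\delta)}\int|\nabla g|^2w,
\]
with $C$ independent of $\gamma$, $F$ and $g$. Choose $\gamma_0>0$ so that $Ce^{-\gamma_0\delta}\le\delta$.
\end{proof}

\subsection{Proof of Theorem (Global Convergence)}\label{app:theorem}

\begin{proof}
By compactness there is $\eta>0$ such that $U_0\ge\eta$ outside $\mathcal N(U^*,\epsilon)$. Choose $\delta>0$ with $6\delta<\eta$ and $c(E_*+3\delta)<1$. Let $p$ be the density of $Z_t$, recall that $\gamma=\beta^m=c\ln(t+K)$, and put
\[
V=\gamma F_\beta,\qquad w=e^{-V},\qquad h=\frac pw,\qquad Q=\int h^2w,\qquad I=\int|\nabla h|^2w.
\]
The drift in \eqref{eq:sde} is $-\beta^{-1}\nabla V$, so the forward equation reads $\partial_tp=\beta^{-1}\dv(w\nabla h)$. Differentiating $Q=\int p^2e^V$ and integrating by parts gives
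\begin{equation}\label{eq:identity}
Q'=-\frac2\beta I+\int(\partial_tV)\,h^2w.
\end{equation}
By \eqref{eq:F}, we have $\partial_tV\le\gamma'F_\beta$, and Lemma~\ref{lem:energy} applies with $F=F_\beta$ for large $t$. Hence
\[
Q'\le6\delta\gamma'Q+\Big(C\gamma'e^{\gamma(E_*+3\delta)}-\frac2\beta\Big)I.
\]
Here $\gamma'e^{\gamma(E_*+3\delta)}=c(t+K)^{c(E_*+3\delta)-1}$ decays as a power of $t$, while $1/\beta$ decays as a power of $\ln t$. The bracket is therefore eventually negative, and Gr\"onwall's inequality gives $Q\le Ce^{6\delta\gamma}$ for large $t$. Finally, by Cauchy--Schwarz and $F_\beta\ge U_0$,
\[
\Prob\big(U_0(Z_t)\ge\eta\big)^2=\Big(\int_{\{U_0\ge\eta\}}hw\Big)^2\le Q\int_{\{U_0\ge\eta\}}w\le Ce^{-(\eta-6\delta)\gamma}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary (Polynomial Tail Bound)}

\begin{proof}
Keep the notation above. For $q\ge2$ let $g=h^{q/2}$ and $Q_q=\int g^2w=\int p^qe^{(q-1)V}$. The computation leading to \eqref{eq:identity} gives
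\[
\frac{Q_q'}{q-1}=-\frac4{q\beta}\int|\nabla g|^2w+\int(\partial_tV)\,g^2w.
\]
As before, Lemma~\ref{lem:energy} bounds the right side by $6\delta\gamma'Q_q$ for large $t$. Thus $Q_q\le Ce^{6(q-1)\delta\gamma}$, and H\"older's inequality gives
\[
\Prob\big(U_0(Z_t)\ge\eta\big)\le Q_q^{1/q}\Big(\int_{\{U_0\ge\eta\}}w\Big)^{1-1/q}\le C(t+K)^{-c(1-1/q)(\eta-6\delta)}.
\]
Take $q$ large and $\delta$ small.
\end{proof}

\section{Proofs of Non-Convergence Results}

\subsection{Proof of Proposition (Non-Convergence for the Printed Scaling)}

\begin{proof}
We show that the process can stay forever near a square whose diagonals are the positive pairs.

\paragraph{Part 1: The square is a trap.}
Lift the four angles to $\theta\in\R^4$. Let $y$ be the orthogonal projection of $(\theta_i-i\pi/2)_{i=1}^4$ onto $\Pi=\{y:\sum_iy_i=0\}$. The loss is invariant under a common rotation, so it is a function of $y$, and
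\[
\mathrm dy_t=-\nabla\Loss(y_t,\beta)\dd t+\sqrt{2/\beta}\dd B_t,
\]
where $B$ is a Brownian motion in the three-dimensional space $\Pi$.

Put $u_i=y_{i+1}-y_i$, with indices modulo $4$. Then $s_{i,i+1}=-\sin u_i$ and $s_{i,i+2}=-1+O(|y|^2)$. Since $\sum_iu_i=0$, for small $y$ we get
\[
U_0(y)=1+\frac14\sum_i\max(-u_{i-1},-u_i)+O(|y|^2)=1+\frac18\sum_i|u_i-u_{i-1}|+O(|y|^2).
\]
The last sum is a norm on $\Pi$: if it vanishes, the $u_i$ are all equal, hence zero, and so $y=0$. There are therefore $\kappa,r>0$ with
\begin{equation}\label{eq:cone}
U_0(y)\ge1+2\kappa|y|\qquad(|y|\le r).
\end{equation}
As $U_0(0)=1$ and every path from $y=0$ to $U^*$ crosses $|y|=r$, we have $0<2\kappa r\le E_*<\infty$.

\paragraph{Part 2: The drift points inward.}
The Hessian of $\beta^{-1}\ln\sum_ke^{\beta s_{ik}}$ is $\beta$ times a covariance matrix plus a convex combination of the Hessians of the $s_{ik}$. Hence $\nabla^2F_\beta\succeq-2C_0\,\mathrm{Id}$, with $C_0>0$ independent of $\beta$. Taylor's formula gives
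\[
y\cdot\nabla F_\beta(y)\ge F_\beta(y)-F_\beta(0)-C_0|y|^2.
\]
Shrink $r$ so that $C_0r\le\kappa$. By \eqref{eq:F} and \eqref{eq:cone},
\[
y\cdot\nabla\Loss(y,\beta)\ge\kappa\beta|y|-\ln4\qquad(|y|\le r).
\]

\paragraph{Part 3: The process may never leave.}
Let $\lambda=4/(cr^2)$ and $\Phi(t,y)=\exp\big(\lambda\beta(t)(|y|^2-r^2)\big)$. Then $\Phi=1$ on $|y|=r$, and $\Phi\le(t+K)^{-3}$ on $|y|\le r/2$. For $|y|\le r$ and $\beta\ge1$, the It\^o drift of $\Phi(t,y_t)$ is
\[
\Phi\Big[\lambda\beta'(|y|^2-r^2)-2\lambda\beta\,y\cdot\nabla\Loss+6\lambda+4\lambda^2\beta|y|^2\Big]\le\Phi\big[C\beta-2\lambda\kappa\beta^2|y|\big].
\]
For large $t$ this is negative on $r/2\le|y|\le r$, and at most $C\beta(t)(t+K)^{-3}$ on $|y|\le r/2$.

Start at time $T$ with $|y_T|\le r/2$, and let $\tau$ be the first later time at which $|y|=r$. Optional stopping gives, for large $T$,
\[
\Prob(\tau<\infty)\le(T+K)^{-3}+C\int_T^\infty\beta(t)(t+K)^{-3}\dd t\le\frac12.
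\]
For any initial law, $Z_T$ has a positive density, so with positive probability it has a lift with $|y_T|\le r/2$. The Markov property and \eqref{eq:cone} complete the proof.
\end{proof}

\subsection{Proof of Proposition (Non-Convergence at the Critical Rate)}\label{app:critical}

\begin{proof}
We build a well with a flat bottom whose lowest exits are narrow in $18$ directions.

\paragraph{Part 1: The landscape.}
Let $\M_0=(\R/16\mathbb Z)\times(\R/2\pi\mathbb Z)^{18}$, with points $z=(x,y)$, where $|x|\le8$ and $y\in[-\pi,\pi]^{18}$. Put
\[
k(y)=\frac1{18}\sum_{l=1}^{18}\sin^2\big(y^{(l)}/2\big)\in[0,1].
\]
Let $\chi:\R\to[0,1]$ be smooth, even and nondecreasing in $|x|$, with $\chi=0$ for $|x|\le1$ and $\chi=1$ for $|x|\ge2$. Define
\[
f(x,y)=\begin{cases}
5+\chi(x)\,(1+k(y)),&|x|\le3,\\
\big(1-\chi(|x|-2)\big)(6+k(y)),&3\le|x|\le5,\\
2-2\chi(8-|x|),&5\le|x|\le8.
\end{cases}
\]
The first two formulas agree on $2\le|x|\le3$, the last two vanish on $4\le|x|\le6$, and $f=2$ on $|x|\ge7$. So $f$ is smooth and nonnegative. With $\mathrm{sim}(z,z')=f(z)+f(z')$ we have
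\[
\Loss=\ln(1+e^{\beta G}),\qquad U_0=\max(G,0),\qquad G=f(z_3)-f(z_2).
\]

Write $z_i=(x_i,y_i)$. From any configuration, move $y_3$ linearly to $0$ and then move $|x_3|$ monotonically to $5$. Along this path $f(z_3)$ exceeds its initial value by at most $1$, and it ends at $0$. Hence $E_*\le1$.

Let $\xi_2=x_2-8$ modulo $16$, let $\xi_3=x_3$, and put $D=\{|\xi_2|<3,\ |\xi_3|<3\}\subset\M$. On $D$,
\[
G=3+\psi,\qquad\psi=\psi_2+\psi_3,\qquad\psi_2=2\chi(\xi_2),\qquad\psi_3=\chi(\xi_3)(1+k(y_3)).
\]
Thus $U_0\ge3$ on $D$, with equality on $D_0=\{|\xi_2|\le1,\ |\xi_3|\le1\}$. Moreover,
\begin{equation}\label{eq:rim}
\psi\ge1+k(y_3)\qquad\text{on }D\cap\{\max(|\xi_2|,|\xi_3|)\ge2\}.
\end{equation}
Every path from $D_0$ to $U^*$ meets this set. Therefore $E_*=1=c^*$, and $\gamma=\ln(t+K)$.

\paragraph{Part 2: An energy estimate in the well.}
Start the process at a large time $T$, uniformly on $D_0$, and kill it when it leaves $D$. Let $p$ be its subprobability density. Constants below do not depend on $T$. On $D$ put
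\[
V=\gamma(F_\beta-3)=\gamma\psi+R,\qquad R=\beta^{m-1}\ln(1+e^{-\beta G}).
\]
For $\beta\ge1$ and $G\ge3$ we have $0\le R\le\beta e^{-3\beta}\le\ln2$ and $\partial_\beta R\le\beta^{m-2}e^{-\beta G}(1-\beta G/2)\le0$. So $w=e^{-V}$ satisfies
\[
\tfrac12e^{-\gamma\psi}\le w\le e^{-\gamma\psi},\qquad\partial_tV\le\gamma'\psi.
\]
Define $h$, $Q$ and $I$ as in Appendix~\ref{app:theorem}, integrating over $D$. The drift is still $-\beta^{-1}\nabla V$, and $h\in H_0^1(D)$, so \eqref{eq:identity} holds. Also $Q(T)\le2/\mathrm{vol}(D_0)$.

Fix $i\in\{2,3\}$ and freeze all coordinates except $\xi=\xi_i\in[0,3]$. Since $w$ is a decreasing function of $G$, it is nonincreasing in $\xi$ and constant on $[0,1]$. Further, $\psi_i\le2$ and
\[
\psi_iw\le2\psi_ie^{-\gamma\psi_i}w(0)\le w(0)/\gamma.
\]
For $0\le s\le1\le\xi\le3$ we have $h(\xi)^2\le2h(s)^2+6\int_0^\xi|\partial_{\xi_i}h|^2$. Multiply by $\psi_i(\xi)w(\xi)$ and integrate over $s\in[0,1]$ and $\xi\in[1,3]$. As $\psi_i=0$ on $[0,1]$, this gives
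\[
\int_0^3\psi_ih^2w\le\frac4\gamma\int_0^1h^2w+24\int_0^3|\partial_{\xi_i}h|^2w.
\]
The same argument applies on $[-3,0]$. Integrating over the other coordinates and summing over $i$ yields $\int_D\psi h^2w\le8Q/\gamma+24I$.

For large $T$ we have $24\gamma'\le1/\beta$ on $[T,\infty)$. Then \eqref{eq:identity} gives $(\gamma^{-8}Q)'\le-\gamma^{-8}I/\beta$, and hence
\begin{equation}\label{eq:dissipation}
\int_T^\infty\frac{I}{\beta\gamma^8}\dd t\le C.
\end{equation}

\paragraph{Part 3: Little mass escapes.}
Choose $\phi\in C_c^\infty(D)$ with $0\le\phi\le1$ and $\phi=1$ where $|\xi_2|,|\xi_3|\le2$. By \eqref{eq:rim}, the bound $k(y)\ge|y|^2/(18\pi^2)$, and $e^{-\gamma}=\gamma'$,
\[
\int_D|\nabla\phi|^2w\le Ce^{-\gamma}\int_{[-\pi,\pi]^{18}}e^{-\gamma k(y)}\dd y\le C\gamma'\gamma^{-9}.
\]
Let $S(t)=\int_D\phi\,p$, so that $S(T)=1$. The forward equation and Cauchy--Schwarz give
\[
|S'|=\frac1\beta\Big|\int_Dw\,\nabla\phi\cdot\nabla h\Big|\le C\Big(\frac I{\beta\gamma^8}\Big)^{1/2}\Big(\frac{\gamma'}{\beta\gamma}\Big)^{1/2}.
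\]
Since $\gamma=\beta^m$, we have $\int_T^\infty\gamma'/(\beta\gamma)\dd t=m/\beta(T)$. By \eqref{eq:dissipation} and Cauchy--Schwarz in time,
\[
\int_T^\infty|S'|\dd t\le C\beta(T)^{-1/2}\le\frac12
\]
for large $T$. The probability of surviving to time $t$ is at least $S(t)\ge1/2$. So the process stays in $D$ forever with probability at least $1/2$.

Finally, for any initial law, the density of $Z_T$ is continuous and positive, so it dominates a positive multiple of the uniform density on $D_0$. By the Markov property, with positive probability $Z_t\in D$ for all $t\ge T$, and on this event $U_0(Z_t)\ge3$.
\end{proof}

\end{document}
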